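# THE EXACT MINIMAX REGRET IN REGRESSION MODEL SELECTION AND THE LIMIT OF THE DIMENSION PENALTY

Claude

*Autonomous unpublished manuscript*

> We study the choice between two nested, possibly misspecified, regression models of dimensions $m-d$ and $m$. The loss is the excess prediction error of the chosen model, and all selection rules are allowed. Under moment and invertibility conditions, the minimax regret is shown to be of order $(\sqrt d+m/\sqrt n)/n$ whenever $m=o(n)$. If $m^2=o(nd)$, its exact asymptotic value is found, normal distributions are least favorable, and asymptotically minimax rules are constructed. For penalized likelihood in fixed dimensions we give a necessary and sufficient condition for boundedness of the minimax penalty, and we determine its limit. Under homoscedasticity the limit is $d-0.758\ldots+o(1)$ for large $d$. Under heteroscedasticity every deterministic penalty can be suboptimal by a factor of order $\sqrt d$.

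**1. Introduction.** Let $(Y,X)$ have an unknown distribution $G$, where $Y$ is a response and $X$ is a vector of $m$ explanatory variables. From $n$ independent observations one can fit a least squares predictor using all of $X$, or using only its first $k=m-d$ coordinates. The second predictor ignores part of the signal but has fewer coefficients to estimate. We ask how well one can decide from the data which of the two predicts better.

The usual answers are AIC [Akaike (1974)] and cross-validation [Stone (1977)]. Their classical optimality property is that the ratio of the selected loss to the best loss tends to one; see Li (1987), Andrews (1991) and Shao (1997). This property does not determine the size of the difference between the losses. Arlot (2010) showed that, for heteroscedastic regressograms, penalties depending only on the dimension lose a constant factor in the ratio. Minimax regret critical values in normal regression, with the regret defined through the post-selection estimator, were studied by Sawa and Hiromatsu (1973) and Shibata (1986). More recent work on comparing close models is directed mainly at tests and confidence sets. See Liao and Shi (2020), Lei (2025), and the preprint arXiv:2612.26897, which obtains quadratic limit laws for cross-validation contrasts of nested least squares fits.

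The closest work is that of Goldenshluger and Greenshtein (2000), hereafter GG, whose formulation we adopt. They keep the dimensions fixed as $n\to\infty$ and compare only penalized likelihood rules. Their Theorem 2 states that for normal distributions the limiting minimax penalty difference is $d+o(\sqrt d)$. Their Theorem 3 states that for general classes it is bounded in $n$. Neither theorem gives the minimax regret, or says whether other rules do better.

The purpose of this paper is to answer these questions when the loss is the regret itself. The main result, Theorem 2, treats all selection rules, general distributions and growing dimensions. It gives the order of the minimax regret for all $m=o(n)$, and the exact constant when $m^2=o(nd)$. The latter range includes fixed $d$ with $m=o(\sqrt n)$, as well as $d\asymp m=o(n)$. When $m^2/(nd)\to\infty$, the normal value no longer gives even the correct order.

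Section 2 defines the criterion. In Section 3 we obtain a lower bound from normal distributions and compute the constant term of the penalty. The main theorem is proved in Section 4. In Section 5 we return to penalized likelihood and strengthen boundedness of the penalty to convergence. We also show that Theorem 3 of GG needs an additional hypothesis, and identify that hypothesis.

**2. The minimax regret criterion.** Write $X=(U,W)$, with $U\in\mathbb R^k$ and $W\in\mathbb R^d$, $d\ge1$. Model I uses $X$ and model II uses $U$. An intercept, if present, is a coordinate of $U$. The observations are indexed by $i=1,\dots,n$, and bold letters denote the corresponding matrices and vectors with $n$ rows.

The coordinates of $X$ are assumed linearly independent in $L^2(G)$. Orthonormalizing them in their given order changes neither the predictors nor the rules constructed below. In the analysis we therefore take
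$$
EXX'=I,\qquad Y=\alpha_U'U+\alpha_W'W+\varepsilon,\qquad EX\varepsilon=0 .
$$
We do not assume that $E(\varepsilon|X)=0$. Put
$$
\sigma^2=E\varepsilon^2,\quad \Sigma=E\varepsilon^2WW',\quad \tau=|\alpha_W|,\quad h=\sqrt n\,\alpha_W,\quad \lambda=|h|^2 .
$$
Here $|\cdot|$ is the Euclidean norm, or the Frobenius norm for matrices. The operator norm is $\|\cdot\|_{\rm op}$, and $\|V\|_q=(E|V|^q)^{1/q}$.

Let $\theta_n^j$ be the expected squared error, at a new observation, of the least squares predictor from model $j$. Set $\mu=n(\theta_n^{\rm II}-\theta_n^{\rm I})$, so that model I is better when $\mu>0$. For a possibly randomized rule $\delta$ and a class $\mathscr G$, define
$$
R_n(G,\delta)=\frac{|\mu|}{n}\,P_G\{\delta\text{ selects the worse model}\},\qquad r_n(\delta)=\sup_{G\in\mathscr G}R_n(G,\delta).
$$
This is the risk of GG with $l(\theta)=|\theta|$.

Let $\mathrm{RSS}_j$ denote the residual sums of squares. The penalized likelihood rule $\delta^C$, with penalty difference $C$, selects model I if and only if
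$$
\mathrm{RSS}_{\rm II}\ge e^{2C/n}\,\mathrm{RSS}_{\rm I}.\tag{1}
$$
AIC corresponds to $C=d$. All $C\le0$ give the same rule, so we take $C\ge0$. Let $r_n^*=\inf_\delta r_n(\delta)$, the infimum being over all rules, and let $r_n^c=\inf_Cr_n(\delta^C)$.

DEFINITION 1. A sequence $\delta_n$ is *asymptotically minimax* if $r_n(\delta_n)\le(1+o(1))r_n^*$. A sequence $C_n$ is a *minimax penalty sequence* if $r_n(\delta^{C_n})\le(1+o(1))r_n^c$.

**3. The class of normal distributions.** Let $\mathscr N(\sigma_0)$ be the class of centered nonsingular normal distributions with $\sigma=\sigma_0$. We begin with an auxiliary problem. One observes $Z\sim N_d(h,I)$ and must decide whether $\lambda=|h|^2$ exceeds a given $T>0$. A wrong decision costs $|\lambda-T|$. The rule that answers yes when $|Z|^2>t$ has maximal risks
$$
f_+(t)=\sup_{\lambda\ge T}(\lambda-T)P\{\chi_d^2(\lambda)\le t\},\qquad
f_-(t)=\sup_{0\le\lambda\le T}(T-\lambda)P\{\chi_d^2(\lambda)>t\}
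$$
on the two sides of $T$.

We use the noncentral chi-square law with zero degrees of freedom [Siegel (1979)]. The variable $\chi_0^2(a)$ is $\chi^2_{2N}$ with $N$ Poisson of mean $a/2$. Adding an independent $\chi_0^2(a)$ to $\chi_d^2(\lambda)$ gives $\chi_d^2(\lambda+a)$.

The next lemma is a monotone likelihood ratio argument of a standard kind; compare Karlin and Rubin (1956) and Tetenov (2012).

LEMMA 1. *The equation $f_+(t)=f_-(t)$ has a unique solution $t(d,T)$. The common value $v(d,T)>0$ is the minimax risk over all rules, and equals the Bayes risk of some prior. It is nondecreasing in $T$.*

PROOF. The expression defining $f_+$ tends to zero as $\lambda\to\infty$, uniformly for bounded $t$. Hence both suprema are attained and are continuous in $t$. The function $f_+$ increases strictly from $0$ to $\infty$, while $f_-$ is positive and strictly decreasing. They therefore cross exactly once. Let $\lambda_-<T<\lambda_+$ be maximizers at the crossing.

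Consider a mixture of the uniform priors on the spheres $|h|^2=\lambda_\pm$. The likelihood ratio of the two components is the ratio of the $\chi_d^2(\lambda_+)$ and $\chi_d^2(\lambda_-)$ densities at $|Z|^2$, which is increasing. The weights can thus be chosen so that the threshold $t(d,T)$ is Bayes. Its Bayes risk equals its maximal risk, so it is minimax.

If $T<T'$, add an independent $\chi_0^2(T'-T)$ to $|Z|^2$ and use the threshold $t(d,T')$. In the problem with boundary $T$, this rule has risk at most $v(d,T')$. □

Define
$$
v_d=v(d,d),\qquad c_d=t(d,d)/2,\qquad \gamma=\max_{x>0}x\Phi(-x)=0.1699\ldots.
$$
By strict log-concavity the last maximum is attained at a single point, $x_0=0.751\ldots$. The constant $\gamma$ is familiar from treatment choice [Tetenov (2012)].

THEOREM 1. (i) *If $\mathscr G\supset\mathscr N(\sigma_0)$ and $n\ge m+2$, then for every $t>0$,*
$$
r_n^*\ge\frac{\sigma_0^2v_d\,(1-e^{-t^2/2})}{(\sqrt n+\sqrt d+t)^2}.
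$$
*In particular, $r_n^*\ge(1-o(1))\sigma_0^2v_d/n$ if $m=o(n)$.*

(ii) *As $d\to\infty$,*
$$
v_d=\gamma\sqrt{6d}+O(1),\qquad c_d=d-\frac{4+5x_0^2}{9}+o(1)=d-0.758\ldots+o(1).
$$

PROOF. (i) By scaling take $\sigma_0=1$. Restrict attention to $X\sim N(0,I)$ and $\alpha_U=0$. The formula for the mean of an inverse Wishart matrix gives
$$
\theta_n^{\rm I}=\frac{n-1}{n-m-1},\qquad \theta_n^{\rm II}=\frac{(1+\tau^2)(n-1)}{n-k-1}.
$$
Consequently,
$$
\frac\mu n=\frac{n-1}{n-k-1}\Big(\tau^2-\frac d{n-m-1}\Big).
$$
Put $N=(\sqrt n+\sqrt d+t)^2$, $\tilde h=\sqrt N\alpha_W$ and $T=Nd/(n-m-1)\ge d$. Model I is better exactly when $|\tilde h|^2>T$, and an error costs at least $\big||\tilde h|^2-T\big|/N$. Give $\tilde h$ the prior of Lemma 1.

Let $B=\mathbf W/\sqrt N$. The Gaussian singular value bound [Davidson and Szarek (2001), Theorem II.13] states that $\|B\|_{\rm op}\le1$ with probability at least $1-e^{-t^2/2}$. Given any such design, the responses can be simulated from $Z\sim N_d(\tilde h,I)$ as $BZ+(I-BB')^{1/2}Z_0$, with $Z_0$ an independent standard normal vector. The conditional Bayes risk of any rule is therefore at least $v(d,T)/N\ge v_d/N$. For the last assertion take $t=n^{1/4}$.

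(ii) Let $T=d$, $s=\sqrt{6d}$, $\lambda=d+sx$ and $t=2d+w$, with $w$ fixed. The first three cumulants of $\chi_d^2(\lambda)$ are $2d+sx$, $s^2+4sx$ and $32d+24sx$. By Chebyshev's inequality, the risk divided by $s$ is $O(1/B+1/s)$ on $|x|\ge B$. Fix $B>x_0$ so that this is below $\gamma/2$ for large $d$.

For $|x|\le B$, write $\chi_d^2(\lambda)$ as a sum of $d$ independent $\chi_1^2(\lambda/d)$ variables. Their moments are bounded, their variances are at least $2$, and their characteristic functions are bounded in modulus by $(1+4u^2)^{-1/4}$. The one-term Edgeworth expansion therefore has a uniform remainder $O(1/d)$ [Petrov (1975), Chapter VI]. The standardized threshold is $-x+(w+2x^2)/s+O(s^{-2})$, so
$$
P\{\chi_d^2(\lambda)\le t\}=\Phi(-x)+\frac{\phi(x)}s\Big[w+2x^2-\frac89(x^2-1)\Big]+O(s^{-2}).
$$
On each side of zero, the maximizing $|x|$ must tend to $x_0$. It follows that
$$
f_\pm(2d+w)=\gamma s\pm x_0\phi(x_0)\Big[w+\frac{8+10x_0^2}9\Big]+o(1).
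$$
Apply this with $w$ on either side of $-(8+10x_0^2)/9$ and use the monotonicity of $f_\pm$. □

**4. General class of distributions.** In this section $m$, $d$ and the class may depend on $n$, subject to $m=o(n)$. Let
$$
A_N=\frac1n\sum_{i\le N}X_iX_i',\qquad \kappa=\max\{1,\|A_{n-2}^{-1}\|_{\rm op}\},\qquad \eta=\frac m{\sqrt n},
$$
with $\kappa=\infty$ if $A_{n-2}$ is singular. Denote by $\mathscr G_n(K,\sigma_0)$ the class of all distributions satisfying the following conditions.

(A) $\|\varepsilon\|_{16}\le K$, and $\|u'X\|_{16}\le K$ for all unit vectors $u$.

(B) $\|\kappa\|_8\le K$.

(C) $\Sigma\le\sigma_0^2I$.

For fixed $m$, (A) and (B) are the conditions of GG in the almost surely nonsingular case treated in their proofs. Condition (C) fixes the noise level, and holds if $E(\varepsilon^2|X)\le\sigma_0^2$. By (A) it always holds with $\sigma_0=K^2$.

Normal designs satisfy (B) with an absolute constant for large $n$. Indeed, the least singular value of an $N\times p$ standard normal matrix, $2\le p\le N$, is below $t\sqrt N$ with probability at most $\{eNt/(N-p+1)\}^{N-p+1}$ [Chen and Dongarra (2005)]. A mixture of two centered normal designs with covariances at least $I/2$ also satisfies (B), as one sees by keeping only the observations from the more frequent component.

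Below, $G\in\mathscr G_n(K,\sigma_0)$. The symbol $\lesssim$ denotes an inequality valid for large $n$, uniformly in $G$, up to a factor depending only on $K$ and $\sigma_0$. We write $V=O_2(a)$ for $\|V\|_2\lesssim a$.

We use three facts. First, (A) and Minkowski's inequality give $\|BX\|_{16}\le K|B|$ for every fixed matrix $B$. Second, Hilbert space valued martingale differences satisfy
$$
\Big\|\sum_iD_i\Big\|_q^2\le C_q\sum_i\|D_i\|_q^2,\qquad q\ge2,\tag{2}
$$
with $C_q$ depending only on $q$ [Burkholder (1991)]. Third, Theorem 3.1 of Oliveira (2013) gives, under (A),
$$
P\Big\{\lambda_{\min}\Big(\frac1N\sum_{i\le N}X_iX_i'\Big)<1-c_0K^2\sqrt{\frac{m+2t}N}\Big\}\le2e^{-t},
$$
where $c_0$ is an absolute constant. Hence, for some $c>0$,
$$
P\{\kappa>3\}\lesssim e^{-cn}.\tag{3}
$$

Our first goal is an expansion of the leave-one-out criterion for a single model. Its remainder must be small compared with the difference between two such criteria.

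LEMMA 2. *Let $V$ be either $X$ or $U$. Let $e$ be a function of $(Y,X)$ with $EVe=0$, and put $\xi=Ve$. Let $b_n$ be the least squares coefficient of $e$ on $V$, and $b^{(i)}$ the coefficient computed without observation $i$. Define*
$$
L=E|b_n|^2,\qquad \mathrm{CV}=\sum_i(e_i-V_i'b^{(i)})^2,\qquad Q(\xi)=\frac1n\sum_{i\ne j}\xi_i'\xi_j .
$$
*Then:*

(i) $\big|nL-E|\xi|^2\big|\lesssim\eta^2\|e\|_{16}^2$;

(ii) $\mathrm{CV}=\sum_ie_i^2+nL-Q(\xi)+O_2(\eta\|e\|_{16}^2)$.

PROOF. By homogeneity take $\|e\|_{16}=1$. In this proof $A_N$ is formed from $V$. For $N\in\{n-2,n-1,n\}$ we still have $\|A_N^{-1}\|_{\rm op}\le\kappa$. Put
$$
z_N=\frac1n\sum_{i\le N}\xi_i,\quad b_N=A_N^{-1}z_N,\quad u_N=(A_N-I)z_N,\quad \rho_N=b_N-z_N=-A_N^{-1}u_N .
$$

*Step 1: moment bounds.* By (2), $\|z_N\|_8\lesssim\sqrt{m/n}$ and $\|A_N-I\|_8\lesssim\eta$. With $H_i=V_iV_i'-I$,
$$
u_N=n^{-2}\sum_{i,j\le N}H_i\xi_j-(1-N/n)z_N .
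$$
A diagonal term is $(|V_i|^2-1)\xi_i$. Its mean has norm $\lesssim m$, as is seen by projecting on unit vectors, and its $L^4$ norm is $\lesssim m^{3/2}$. The diagonal thus contributes $\lesssim m/n+(m/n)^{3/2}$ to $\|u_N\|_4$.

The off-diagonal terms form two martingales, with differences $H_i\sum_{j<i}\xi_j$ and $(\sum_{j<i}H_j)\xi_i$. Conditioning on the past shows that each difference has $L^4$ norm $\lesssim m\sqrt n$. By (2), (B) and Hölder's inequality,
$$
\|u_N\|_4\lesssim \frac mn,\qquad \|\kappa\rho_N\|_2\lesssim \frac mn,\qquad \|b_N\|_4\lesssim\sqrt{\frac mn}.\tag{4}
$$
Let $\bar e=n^{-1}\sum_ie_i^2$, so that $\|\bar e\|_8\le1$. Since fitted values are a projection,
$$
|b_N|^2\le\kappa\, b_N'A_Nb_N\le\kappa\bar e,\qquad\text{whence}\qquad\|\kappa b_N\|_4\lesssim1 .\tag{5}
$$

Next, $z_n'\rho_n=-b_n'u_n=-z_n'u_n-\rho_n'u_n$. In the triple sum for $Ez_n'u_n$, only terms with all indices equal survive, so
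$$
|Ez_n'u_n|=n^{-2}\big|E(|V|^2-1)|\xi|^2\big|\lesssim m^2/n^2 .
$$
Expanding $|b_n|^2=|z_n+\rho_n|^2$ and using (4) proves (i).

*Step 2: the effect of one observation.* Let $F_N=|b_N|^2-|z_N|^2$. We claim that for $N\in\{n-1,n\}$,
$$
\|b_N-b_{N-1}\|_4\lesssim\frac{\sqrt m}n,\quad
\|\rho_N-\rho_{N-1}\|_2\lesssim\frac m{n^{3/2}},\quad
\|F_N-F_{N-1}\|_2\lesssim\frac m{n^2}.\tag{6}
$$
Write $A,b,z,\rho$ for the quantities with index $N-1$, and $V,e,\xi$ for observation $N$. This observation is independent of $(A,b,z,\rho,\kappa)$. With $\Delta=b_N-b$ and $\ell=V'A^{-1}V/n$, the Sherman–Morrison formula gives
$$
n\Delta=A^{-1}V\,\frac{e-V'b}{1+\ell}=A^{-1}V(e+w),\qquad w=-\frac{\ell e+V'b}{1+\ell}.
$$
Condition on the first $N-1$ observations. The conditional $L^4$ norm of $n\Delta$ is $\lesssim\kappa\sqrt m(1+|b|)$, so (5) gives the first bound in (6).

Since $\ell/(1+\ell)\le\sqrt\ell\le\sqrt{\kappa/n}\,|V|$, the conditional $L^8$ norm of $w$ is $\lesssim\omega$, where $\omega=\sqrt{\kappa m/n}+|b|$. Hence
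$$
n(\rho_N-\rho)=(A^{-1}-I)\xi+A^{-1}Vw
$$
has conditional $L^2$ norm $\lesssim\kappa|A-I|+\kappa\sqrt m\,\omega$. This is $O_2(\eta)$, which gives the second bound.

For the third bound, use $A^{-1}b-z=(A^{-1}+I)\rho$ to obtain
$$
n(F_N-F_{N-1})=2\xi'(A^{-1}+I)\rho+2w\,V'A^{-1}b+n|\Delta|^2-|\xi|^2/n .
$$
The first, third and fourth terms are $O_2(m/n)$. The second has conditional $L^2$ norm $\lesssim\kappa|b|\omega$. On $\{\kappa\le3\}$ this is $O_2(m/n)$ by (4). On the complement, (5) bounds it by a multiple of $\kappa^2(1+\bar e)$, which is bounded in $L^{8/3}$. By (3) and Hölder's inequality, the contribution of the complement is exponentially small. This proves (6).

*Step 3: the expansion.* Superscripts indicate deleted observations, the normalization being always $1/n$. We have
$$
\mathrm{CV}-\sum_ie_i^2=-2Q(\xi)+\sum_ig_i+\sum_i|z^{(i)}|^2+\sum_iF^{(i)},\tag{7}
$$
where $g_i=-2\xi_i'\rho^{(i)}+(V_i'b^{(i)})^2-|b^{(i)}|^2$.

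To bound $\sum_ig_i$ we use the pair deletion argument of Rogers and Wagner (1978). Let $g_{12}$ be $g_1$ with observation 2 also deleted from the fit, and define $g_{21}$ symmetrically. Both $g_1$ and $g_{12}$ have mean zero given all observations but the first, and $g_{21}$ does not involve the first observation. The symmetric statements hold as well. Therefore
$$
Eg_1g_2=E(g_1-g_{12})(g_2-g_{21})\le\|g_1-g_{12}\|_2^2 .
$$
By (4), $\|g_1\|_2\lesssim m/n$. By (4) and (6),
$$
\|g_1-g_{12}\|_2\lesssim\|\rho^{(1)}-\rho^{(12)}\|_2+\|b^{(1)}-b^{(12)}\|_4\,\|b^{(1)}+b^{(12)}\|_4\lesssim m/n^{3/2}.
$$
Thus $\sum_ig_i=O_2(\eta)$. Since $Q(\xi)=O_2(\sqrt m)$, we also have
$$
\sum_i|z^{(i)}|^2=\frac{n-1}{n^2}\sum_i|\xi_i|^2+\Big(1-\frac2n\Big)Q(\xi)=E|\xi|^2+Q(\xi)+O_2(\eta).
$$
Finally, the Efron–Stein inequality and (6) give
$$
\operatorname{Var}F_n\le\sum_iE(F_n-F^{(i)})^2\lesssim m^2/n^3 .
$$
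Hence $\sum_iF^{(i)}=nF_n+O_2(m/n)=nL-E|\xi|^2+O_2(\eta)$. Substitution in (7) proves (ii). □

Let $\mathrm{CV}_j$ be the sum of squared leave-one-out prediction errors of model $j$, and put $D=\mathrm{CV}_{\rm II}-\mathrm{CV}_{\rm I}$. The rule $\delta^{\rm CV}$ selects model I if and only if $D>0$. Define
$$
\zeta=W\varepsilon,\qquad S=n^{-1/2}\sum_i\zeta_i,\qquad M=2h'S+Q(\zeta).
$$
Then $EM=0$ and
$$
EM^2=4h'\Sigma h+2(1-1/n)\operatorname{tr}\Sigma^2 .\tag{8}
$$

LEMMA 3. *We have*
$$
|\mu-\lambda+\operatorname{tr}\Sigma|\lesssim\eta^2+\eta\sqrt\lambda+\lambda m/n,\tag{9}
$$
$$
D=\mu+M+O_2(\eta+\lambda/\sqrt n).\tag{10}
$$

PROOF. Let $\nu=\alpha_W'W$, so that $\|\nu\|_{16}\le K\tau$. Apply Lemma 2 to $(X,\varepsilon)$ and to $(U,\varepsilon+\nu)$, and call the resulting values $L_{\rm I}$ and $L_{\rm II}$. Then $\theta_n^{\rm I}=\sigma^2+L_{\rm I}$ and $\theta_n^{\rm II}=\sigma^2+\tau^2+L_{\rm II}$. Thus $\mu=\lambda+nL_{\rm II}-nL_{\rm I}$. Moreover,
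$$
E|U(\varepsilon+\nu)|^2-E|X\varepsilon|^2=-\operatorname{tr}\Sigma+O\big(m(\tau+\tau^2)\big).
$$
Since $m\tau=\eta\sqrt\lambda$, Lemma 2(i) gives (9).

For (10), combine Lemma 2(ii) with the relations
$$
\sum_i(2\varepsilon_i\nu_i+\nu_i^2)=2h'S+\lambda+O_2(\sqrt n\tau^2),\qquad Q(X\varepsilon)=Q(U\varepsilon)+Q(\zeta),
$$
$$
Q(U(\varepsilon+\nu))-Q(U\varepsilon)=\frac1n\sum_{i\ne j}(2\varepsilon_i+\nu_i)\nu_jU_i'U_j=O_2\big(\sqrt m(\tau+\tau^2)\big).
$$
The last bound holds because $U\varepsilon$ and $U\nu$ are centered. All the remainders are $O_2((m+\lambda)/\sqrt n)$. □

LEMMA 4. *With $a_n=\sqrt d+\eta$,*
$$
nR_n(G,\delta^{\rm CV})\lesssim\min\{|\mu|,\;1+a_n^2/|\mu|\}.
$$

PROOF. The bound $|\mu|$ is trivial. From (9),
$$
\lambda\lesssim|\mu|+a_n^2.\tag{11}
$$
Let $\tau_0\ge1$ be a constant chosen below. If $\tau\le\tau_0$, then (8), (10) and (11) give
$$
E(D-\mu)^2\lesssim\lambda+d+\eta^2+\lambda\tau^2\lesssim|\mu|+a_n^2 .
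$$
A wrong selection requires $|D-\mu|\ge|\mu|$, so Chebyshev's inequality settles this case.

If $\tau>\tau_0$, then $\lambda\ge n$, and (9) gives $0<\mu\lesssim\lambda$. Leave-one-out residuals are at least as large in absolute value as ordinary residuals. Hence
$$
\sqrt{\mathrm{CV}_{\rm II}}\ge\min_\beta|\mathbf W\alpha_W-\mathbf U\beta|-|\boldsymbol\varepsilon|\ge\sqrt{\lambda/\kappa}-|\boldsymbol\varepsilon| .
$$
Thus $D\le0$ implies $\tau^2\le\kappa T$, where $T=2(\mathrm{CV}_{\rm I}+|\boldsymbol\varepsilon|^2)/n$. By Lemma 2, $ET\lesssim1$ and $\operatorname{Var}T\lesssim1/n$. Choose $\tau_0$ so that $\tau_0^2\ge6ET$ throughout the class. By (3) and Hölder's inequality,
$$
\lambda P\{D\le0\}\le n\tau^2P\{T-ET\ge\tau^2/6\}+nE\big[\kappa T\mathbf 1\{\kappa>3\}\big]\lesssim1.\qquad\square
$$

For fixed $d$ we use a different rule. It adds noise so that, in the limit, the observed statistic behaves as under the normal class.

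Apply Gram–Schmidt to the columns of $\mathbf X$, and let $O$ consist of the last $d$ resulting unit vectors. With $\hat\varepsilon_i$ the residuals of model I, put
$$
\hat Z=O'\mathbf Y,\qquad \hat\Sigma=O'\operatorname{diag}(\hat\varepsilon_i^2)O,\qquad \hat B=(I-\hat\Sigma/\sigma_0^2)_+ .
$$
The subscript $+$ replaces negative eigenvalues by zero, and $\hat\Sigma$ is the estimator of White (1980). Note that $|\hat Z|^2=\mathrm{RSS}_{\rm II}-\mathrm{RSS}_{\rm I}$. The randomized rule $\delta^{\rm R}$ selects model I if and only if
$$
|\hat Z/\sigma_0+\hat B^{1/2}Z_0|^2+\chi_0^2(\operatorname{tr}\hat B)>2c_d .\tag{12}
$$
Here $Z_0\sim N_d(0,I)$ and the chi-square variable are drawn independently given the data.

LEMMA 5. *Let $d$ be fixed and $m^2=o(n)$. Let $G_n\in\mathscr G_n(K,\sigma_0)$, along any subsequence of sample sizes.*

(i) *Suppose $(h,\sigma^2,\Sigma)$ has a finite limit, denoted by the same letters. Then $\mu\to|h|^2-\operatorname{tr}\Sigma$ and $\hat Z\Rightarrow N(h,\Sigma)$. Also $\hat\Sigma\to\Sigma$ and $\mathrm{RSS}_{\rm I}/n\to\sigma^2$ in probability.*

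(ii) *Suppose $\lambda\to\infty$. Then $\mu/\lambda\to1$, and $\lambda P\{|\hat Z|\le T_n\}\to0$ for any random variables $T_n$ bounded in $L^8$.*

PROOF. The assertions about $\mu$ follow from (9). Constants in this proof may depend on $d$.

Put $\Gamma=(\mathbf U'\mathbf U)^{-1}\mathbf U'\mathbf W$. Then $\mathbf W-\mathbf U\Gamma=\sqrt n\,OR$, where $R$ is upper triangular with positive diagonal. The matrix $(R'R)^{-1}$ is a principal block of $A_n^{-1}$, so $\|R^{-1}\|_{\rm op}^2\le\kappa$.

By (2), $\mathbf U'\mathbf W/n$ and $\mathbf U'\boldsymbol\varepsilon/n$ have $L^8$ norms $\lesssim\sqrt{m/n}$. Hence $|\Gamma|=O_P(\sqrt{m/n})$, and $R'R=(\mathbf W'\mathbf W-\mathbf W'\mathbf U\Gamma)/n\to I$ in probability. It follows that $R\to I$ in probability. Further,
$$
\hat Z=Rh+(R')^{-1}(S-J),\qquad J=\Gamma'\mathbf U'\boldsymbol\varepsilon/\sqrt n,\qquad\|\kappa J\|_2\lesssim\eta\to0 .\tag{13}
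$$
Lyapunov's theorem applied to $S$ gives the limit law of $\hat Z$.

Let $b$ be the coefficient error in model I. By (4), $|b|=O_P(\sqrt{m/n})$. Hence $\mathrm{RSS}_{\rm I}/n=(|\boldsymbol\varepsilon|^2-b'\mathbf X'\boldsymbol\varepsilon)/n\to\sigma^2$. Also,
$$
\frac1n\sum_i\big\{(X_i'b)^4+|\Gamma'U_i|^4\big\}\le\frac{|b|^4+|\Gamma|^4}n\sum_i|X_i|^4=O_P(\eta^4).
$$
Put $\hat\zeta_i=(\varepsilon_i-X_i'b)(W_i-\Gamma'U_i)$. The Cauchy–Schwarz inequality now gives $n^{-1}\sum_i|\hat\zeta_i-\zeta_i|^2\to0$ in probability. Since $R'\hat\Sigma R=n^{-1}\sum_i\hat\zeta_i\hat\zeta_i'$, we obtain $\hat\Sigma\to\Sigma$.

For (ii), (13) shows that $|\hat Z|\le T_n$ implies
$$
\sqrt\lambda\le\sqrt\kappa\,T_n+\kappa|S|+\kappa|J|.
$$
The first two terms are bounded in $L^4$, and the last tends to zero in $L^2$. Markov's inequality completes the proof. □

We can now state the main result.

THEOREM 2. *Fix $\sigma_0>0$ and a sufficiently large $K\ge K_0(\sigma_0)$. Let $1\le d\le m=o(n)$.*

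(i) *For the class $\mathscr G_n(K,\sigma_0)$,*
$$
r_n^*\asymp r_n(\delta^{\rm CV})\asymp\frac{\sqrt d}n+\frac m{n^{3/2}} .
$$

(ii) *Suppose $m^2=o(nd)$. For every class with $\mathscr N(\sigma_0)\subset\mathscr G\subset\mathscr G_n(K,\sigma_0)$,*
$$
r_n^*=(1+o(1))\,\frac{\sigma_0^2v_d}n .
$$
*If $d$ is fixed, $\delta^{\rm R}$ is asymptotically minimax. If $d\to\infty$, then $\delta^{\rm CV}$ is asymptotically minimax and $r_n^*\sim\gamma\sigma_0^2\sqrt{6d}/n$.*

PROOF. The constant $K_0$ is chosen so that the class contains $\mathscr N(\sigma_0)$ and the mixtures used at the end of the proof. In (ii) the lower bound is Theorem 1(i). By passing to subsequences, it suffices to prove the upper bound for fixed $d$ and for $d\to\infty$. In each case let $G_n$ be an arbitrary sequence in the class.

*Part (ii), fixed $d$.* We may assume that one of the two cases of Lemma 5 holds. If $\lambda\to\infty$, selecting model II requires $|\hat Z|\le\sigma_0(\sqrt{2c_d}+|Z_0|)$. Thus $nR_n(G_n,\delta^{\rm R})\to0$.

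In the other case $\hat B\to I-\Sigma/\sigma_0^2$, by (C). The vector in (12) converges in law to $N(h/\sigma_0,I)$. The whole statistic converges to a $\chi_d^2$ variable with noncentrality
$$
\frac{|h|^2}{\sigma_0^2}+d-\frac{\operatorname{tr}\Sigma}{\sigma_0^2}=d+\frac{\lim\mu}{\sigma_0^2}.
$$
By the definitions of $c_d$ and $v_d$, the limit of $nR_n(G_n,\delta^{\rm R})$ is at most $\sigma_0^2v_d$.

*Part (ii), $d\to\infty$.* Now $\eta=o(\sqrt d)$. We may assume that $\mu/\sqrt d\to x\in[-\infty,\infty]$. If $x$ is zero or infinite, Lemma 4 gives $nR_n(G_n,\delta^{\rm CV})=o(\sqrt d)$.

Otherwise (11) gives $\lambda=O(d)$, and then (9) gives
$$
\lambda=\operatorname{tr}\Sigma+o(d)\le\sigma_0^2d+o(d).
$$
By (8), along a further subsequence $EM^2/d\to s^2\le6\sigma_0^4$. The remainder in (10) is $o(\sqrt d)$ in $L^2$.

Let $S_i=n^{-1/2}\sum_{j\le i}\zeta_j$. Then $M$ is the sum of the martingale differences $M_i=2n^{-1/2}\zeta_i'(h+S_{i-1})$, and
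$$
\sum_iEM_i^4\lesssim(\lambda+d)^2/n=o(d^2).
$$
The sum of their conditional variances is $4n^{-1}\sum_iq_i$, where $q_i=(h+S_{i-1})'\Sigma(h+S_{i-1})$. Separating the linear, off-diagonal and diagonal terms gives
$$
\operatorname{Var}q_i\lesssim h'\Sigma^3h+\operatorname{tr}\Sigma^4+d^2/n=o(d^2),
$$
uniformly in $i$. Thus the conditional variance of $M/\sqrt d$ converges in probability to $s^2$, and Lyapunov's condition holds. The martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1] yields $D/\sqrt d\Rightarrow N(x,s^2)$. Hence
$$
\frac{nR_n(G_n,\delta^{\rm CV})}{\sqrt d}\to|x|\,\Phi(-|x|/s)\le\gamma\sigma_0^2\sqrt6,
$$
the limit being zero if $s=0$. Theorem 1(ii) completes the proof of (ii).

*Part (i).* Lemma 4 gives $nr_n(\delta^{\rm CV})\lesssim a_n$. Theorem 1 gives $nr_n^*\gtrsim\sqrt d$. By passing to subsequences, it remains to show that $nr_n^*\gtrsim\eta$ when $\eta^2/d\to\infty$. In that case $k\sim m$, $d=o(k)$ and $nd=o(k^2)$.

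The construction exploits the bias of order $m/n$ of misspecified least squares; see Mammen (1993) and Chang, Kuchibhotla and Rinaldo (2023). By scaling take $\sigma_0=2$. Let $s$ be a symmetric random sign, and let $g\in\mathbb R^k$, $W\in\mathbb R^d$ and $e\in\mathbb R$ be standard normal, all independent. Let $u$ be the last coordinate vector in $\mathbb R^d$, and put
$$
U=(1+s/2)^{1/2}g,\qquad\varepsilon=s\,u'W+e,\qquad Y=tn^{-1/2}u'W+\varepsilon .
$$
Then $EXX'=I$, $EX\varepsilon=0$ and $\Sigma=2I+2uu'$, so (A)–(C) hold. Write $\mu(t)$ for the corresponding value of $\mu$. We first show that
$$
\mu(0)\le-\eta^2/2\quad\text{for large }n.\tag{14}
$$

Take $t=0$ and define
$$
P_0=I-\mathbf U(\mathbf U'\mathbf U)^{-1}\mathbf U',\qquad P_1=\mathbf U(\mathbf U'\mathbf U)^{-2}\mathbf U' .
$$
With $\Gamma=(\mathbf U'\mathbf U)^{-1}\mathbf U'\mathbf W$, the fitted coefficient vectors satisfy $b_{\rm I}=(b_{\rm II}-\Gamma w,w)$, where $w=(\mathbf W'P_0\mathbf W)^{-1}\mathbf W'P_0\boldsymbol\varepsilon$. Put $y=\Gamma'b_{\rm II}=\mathbf W'P_1\boldsymbol\varepsilon$. Then
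$$
|b_{\rm I}|^2-|b_{\rm II}|^2\ge|w-y|^2-|y|^2 .\tag{15}
$$

Let $H=\operatorname{diag}(s_i)$. Given $\mathbf U$ and $H$, the vector $\mathbf W'P_j\boldsymbol\varepsilon$ has mean $\operatorname{tr}(P_jH)u$. Each of its coordinates has conditional variance at most $3|P_j|^2$. Here $|P_0|^2\le n$ and $E|P_1|^2\lesssim k/n^2$.

To evaluate the traces, put $A=\mathbf U'\mathbf U/n$ and $B=\mathbf U'H\mathbf U/n$. Then $EB=I/2$, and
$$
\operatorname{tr}(P_0H)=\sum_is_i-\operatorname{tr}(A^{-1}B),\qquad\operatorname{tr}(P_1H)=n^{-1}\operatorname{tr}(A^{-2}B).
$$
For $j=1,2$, (2) and (B) give
$$
|\operatorname{tr}(A^{-j}B)-k/2|\le\sqrt k\,\kappa^2\big(|B-I/2|+|A-I|\big)=O_2\big(k\sqrt{k/n}\big).
$$
Let $a=k/(2n)$. Since $d=o(k)$ and $nd=o(k^2)$, these estimates yield
$$
\|y-au\|_2=o(a),\qquad\|n^{-1}\mathbf W'P_0\boldsymbol\varepsilon+au\|_2=o(a).
$$
The matrix $\mathbf W'P_0\mathbf W$ is standard Wishart of dimension $d=o(n)$ with $n-k$ degrees of freedom. Therefore $\|\mathbf W'P_0\mathbf W/n-I\|_{\rm op}\to0$ in probability, and $|w+au|=o_P(a)$. Fatou's lemma in (15) gives $-\mu(0)/n\ge(3-o(1))a^2$. This proves (14).

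For general $t$, with $b_{\rm I}$ and $b_{\rm II}$ as above,
$$
\mu(t)=t^2+E|\sqrt n\,b_{\rm II}+t\Gamma u|^2-nE|b_{\rm I}|^2 .
$$
This is a quadratic polynomial. Its leading coefficient is $q=1+E\operatorname{tr}(\mathbf U'\mathbf U)^{-1}$, which lies in $[1,2]$ for large $n$. By (14), its larger root $t_0$ satisfies
$$
\mu'(t_0)\ge2\sqrt{q|\mu(0)|}\ge\sqrt2\,\eta .
$$
Since $\eta\to\infty$, the values $\mu(t_0\pm1)=q\pm\mu'(t_0)$ have opposite signs and absolute values at least $\eta$.

Even if the signs $s_i$ are revealed, the Kullback–Leibler divergence between the samples at $t_0\pm1$ equals $2$. The larger error probability of any test is thus at least $e^{-2}/4$ [Tsybakov (2009), Theorem 2.2]. Hence $nr_n^*\ge e^{-2}\eta/4$. □

REMARK 1. The upper bounds hold for every $K$; the restriction $K\ge K_0$ is used only for the lower bounds. The rule $\delta^{\rm CV}$ involves neither $K$ nor $\sigma_0$.

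**5. The limit of the dimension penalty.** Let now $m$, $d$ and $\mathscr G$ be fixed, as in GG. Assume that $\mathscr G\subset\mathscr G_n(K,\sigma_0)$ for all large $n$, and that $\inf_{\mathscr G}\lambda_{\min}(\Sigma)>0$. By (A) and the Cauchy–Schwarz inequality, $\sigma^2$ is then bounded away from zero.

DEFINITION 2. The class $\mathscr G$ *has no gaps* if there is $q>1$ such that, for every sufficiently small $t>0$, some $G\in\mathscr G$ has $\tau^2(G)\in[t,qt]$. It is a *regression class* if it is closed under arbitrary changes of $\alpha_W$, the law of $(X,\varepsilon)$ being held fixed.

THEOREM 3. (i) *Suppose $\inf_{\mathscr G}\tau^2=0$. If $\mathscr G$ has no gaps, every minimax penalty sequence is bounded. Otherwise every minimax penalty sequence is unbounded.*

(ii) *For a regression class there is $C_*\in(0,\infty)$, determined by (17) below, such that $C_n$ is a minimax penalty sequence if and only if $C_n\to C_*$. If $\Sigma=\sigma^2I$ throughout the class, then $C_*=c_d$ and $nr_n^c\to v_d\sup_{\mathscr G}\sigma^2$.*

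(iii) *Suppose a regression class has two members with the same $\sigma^2$ and with $\operatorname{tr}\Sigma$ equal to $T_1<T_2$. Then*
$$
\lim_nnr_n^c\ge\tfrac12\big(T_2-T_1-\sigma_0^2\sqrt{6d}\big).
$$

PROOF. For $Z\sim N(h,\Sigma)$ and $C\in[0,\infty]$, put
$$
\psi_+=(|h|^2-\operatorname{tr}\Sigma)_+P\{|Z|^2<2C\sigma^2\},\qquad
\psi_-=(\operatorname{tr}\Sigma-|h|^2)_+P\{|Z|^2\ge2C\sigma^2\}.
$$
Rule (1) compares $|\hat Z|^2$ with $(e^{2C/n}-1)\mathrm{RSS}_{\rm I}$. By Lemma 5, along any subsequence on which $C_n\to C$,
$$
nR_n(G_n,\delta^{C_n})\to
\begin{cases}\psi_++\psi_-,&\text{if }(h,\sigma^2,\Sigma)\text{ has a finite limit},\\
0,&\text{if }\lambda\to\infty\text{ and }C<\infty.\end{cases}\tag{16}
$$
Taking $C_n=0$ shows that $nr_n^c$ is bounded.

(i) Suppose there are no gaps and $C_n\to\infty$ along a subsequence. For any $B>0$ choose $G_n$ with $\lambda\in[B,qB]$. By (16), $\liminf nr_n(\delta^{C_n})\ge B-\sigma_0^2d$ along that subsequence. Since $B$ is arbitrary, $C_n$ is not minimax.

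Suppose there are gaps. Choose $t_j<j^{-3}$ such that no value of $\tau^2$ lies in $[t_j,j^2t_j]$, and let $n_j=\lceil1/(jt_j)\rceil$. At sample size $n_j$, every $G$ has either $\lambda<n_jt_j\to0$ or $\lambda>j$. For fixed $C>0$, (16) and Markov's inequality give
$$
\limsup_jn_jr_{n_j}(\delta^C)\le\sup_{\mathscr G}\frac{(\operatorname{tr}\Sigma)^2}{2C\sigma^2}.
$$
Letting $C\to\infty$ shows that $n_jr_{n_j}^c\to0$. On the other hand, if $C_n$ is bounded, choosing $G_n$ with $\lambda\to0$ in (16) gives $\liminf nr_n(\delta^{C_n})>0$. So no bounded sequence is minimax.

(ii) Let $\Psi_\pm(C)$ be the supremum of $\psi_\pm$ over $h\in\mathbb R^d$ and over the compact closure of $\{(\sigma^2,\Sigma):G\in\mathscr G\}$. As in Lemma 1, for finite $C$ these suprema are attained and are continuous in $C$. The function $\Psi_+$ increases strictly from $0$ to $\infty$, and $\Psi_-$ is positive and strictly decreasing. Hence $\max(\Psi_+,\Psi_-)$ has a unique minimizer on $[0,\infty]$, given by
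$$
\Psi_+(C_*)=\Psi_-(C_*).\tag{17}
$$
By (16), $nr_n(\delta^{C_n})\to\max\{\Psi_+(C),\Psi_-(C)\}$ whenever $C_n\to C\in[0,\infty]$. Compactness of $[0,\infty]$ gives $nr_n^c\to\Psi_+(C_*)$ and the stated characterization.

If $\Sigma=\sigma^2I$, scaling gives $\Psi_\pm(C)=f_\pm(2C)\sup_{\mathscr G}\sigma^2$, with $T=d$ in the definition of $f_\pm$. Thus $C_*=c_d$.

(iii) Put $s=\sigma_0^2\sqrt{6d}$. We may assume $T_2-T_1>s$. When $|h|^2\le T_2\le\sigma_0^2d$, the variance of $|Z|^2$ is $4h'\Sigma h+2\operatorname{tr}\Sigma^2\le s^2$. Its median is therefore within $s$ of its mean $|h|^2+\operatorname{tr}\Sigma$.

If $2C\sigma^2\ge T_1+T_2$, use the first member with $|h|^2=T_2-s$. Otherwise use the second with $|h|^2=T_1+s$. In either case the limiting loss is $T_2-T_1-s$, and it is incurred with probability at least $1/2$. □

REMARK 2. Rule (1) is scale invariant, so its maximal regret over normal distributions with $\sigma\le\sigma_0$ equals that over $\mathscr N(\sigma_0)$. For the regret loss, Theorems 1(ii) and 3(ii) therefore replace the $d+o(\sqrt d)$ of GG by $d-0.758\ldots+o(1)$. They also extend this to all homoscedastic regression classes. The expansion is consistent with the values $3.24$, $5.22$ and $9.30$ that GG computed for $d=4,6,10$. By Theorem 2, the penalty $c_d$ is asymptotically minimax among all rules for the normal class.

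REMARK 3. Consider the normal distributions with $\sigma=1$ and $\tau^2\in\{2^{-j^2}:j\ge1\}$. With $l(\theta)=|\theta|$, this class satisfies the hypotheses of Theorem 3 of GG. It has gaps, so all its minimax penalty sequences are unbounded. The argument in GG excludes $C_n\to\infty$ and thereby establishes $\liminf C_n<\infty$. The condition of Definition 2 is what is needed to obtain $\limsup C_n<\infty$.

REMARK 4. Take the regression class generated by two laws of $(X,\varepsilon)$. The first is standard normal. The second is a standard normal vector multiplied by an independent scalar whose square is $1/2$ or $3/2$ with equal probabilities. Both have $\sigma^2=1$, while $\Sigma$ equals $I$ and $5I/4$, respectively. Theorem 3(iii) and the upper bound in Theorem 2(ii) give
$$
\lim_nnr_n^c\ge d/8-O(\sqrt d),\qquad\limsup_nnr_n^*\le5v_d/4=O(\sqrt d).
$$
So the restriction to deterministic penalties can cost a factor of order $\sqrt d$.

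**6. Discussion.** The two terms in Theorem 2(i) have different origins. The term $\sqrt d/n$ is the uncertainty in the squared length of $d$ coefficients near the point where the models predict equally well, and it is present for normal data. The term $m/n^{3/2}$ comes from the bias of misspecified least squares. This bias can move the point of indifference away from the origin, to where the squared length is harder to estimate. Variables common to both models therefore have no first order effect on the minimax regret while $m^2=o(nd)$, but they determine its order when $m^2/(nd)\to\infty$.

We have treated the loss $l(\theta)=|\theta|$, which GG single out, and not the other losses they allow. As in their formulation, the regret compares the expected errors of the two fixed prediction methods; it is not the excess risk of the predictor fitted after selection on the same data. We do not determine the exact constant when $m^2/(nd)$ stays away from zero, or for more than two competing models.
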